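# The Maximal Number of Stationary Equilibria in Two Classes of Mean Field Games with Finite State and Action Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary equilibria of a discounted mean field game with $S$ states, $A$ actions and irreducible dynamics can be computed by solving one fixed point problem for each possible collection of optimal actions. We ask how many of these problems can have a solution, and we obtain sharp answers for two classes of games.

The first class has constant rates and a logarithmic network effect. Here every game has finitely many equilibrium distributions. For fixed $S$ their maximal number is $S(2A)^{S-1}+O(A^{S-2})$. It is exactly $(2A-1)^S-(2A-2)^S$ if the rate vectors available in each state are collinear, which gives $3^S-2^S$ for two actions.

The second class has affine rewards and affine rates with at most $E$ interaction terms. For fixed $S$ and $E$, the number of regular equilibria is $O(A^{S-1+\lceil E/2\rceil})$, and this order is attained if and only if $E\le 2\lfloor S/2\rfloor$. In particular, there can be on the order of $A^{\lfloor 3S/2\rfloor-1}$ regular equilibria, although there are only $A^S$ deterministic stationary strategies.

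## 1 Introduction

The theory of mean field games, which goes back to Lasry and Lions (2007) and Huang et al. (2006), describes a continuum of players who react to the distribution of the population. Many socio-economic applications have finitely many states and actions, and their predictions are the stationary equilibria. These are often not unique, so one has to find all of them.

Neumann (2020a) gives a general procedure for this task. The population distributions are sorted into $(2^A-1)^S$ *optimality sets* according to the actions that are optimal in each state, and an explicit fixed point problem is solved on each set. The procedure is illustrated by two models. One is a consumer choice model with two states, two actions and logarithmic utility, which has up to five equilibria. The other is a corruption model whose rates are affine in the population distribution.

In this paper we determine how far this case analysis can be shortened. We extend each of the two models to a class of games with arbitrary $S$ and $A$. For each class we bound the number of optimality sets that can be non-empty, and we construct games that show when the bounds are attained by equilibria. The constructions limit every method that lists all equilibria.

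For consumer choice games we show that an optimality set never contains two equilibrium distributions. This holds for all parameter values and all discount factors. The maximal number of strict equilibria is exactly $A^S-(A-1)^S$. If the rate vectors in each state are collinear, the maximal number of equilibrium distributions is exactly $(2A-1)^S-(2A-2)^S$, and without collinearity this expression still gives the leading term in $A$. Thus the five equilibria of the original model are the case $S=2$ of the sharp bound $3^S-2^S$. With two actions, all but a fraction $(2/3)^S$ of the optimality sets can contain an equilibrium.

For affine games the order of growth in $A$ depends on the number $E$ of interaction terms in the rates. The maximal number of regular equilibria has order $A^{S-1+\lceil E/2\rceil}$ precisely when $E\le 2\lfloor S/2\rfloor$. A single interaction term can make every deterministic stationary strategy a strict equilibrium strategy. For $S\ge4$, further terms produce polynomially more regular equilibria than there are deterministic stationary strategies. For $E>2\lfloor S/2\rfloor$ we prove that the formula fails by a power of $A$, but we do not determine the true order.

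### 1.1 Related Literature

The model is due to Doncel et al. (2019). Its stationary equilibria were studied by Neumann (2020a), and their stability under perturbations by Neumann (2020b). Multiple equilibria have been described in several individual finite state models, for example by Kolokoltsov and Bensoussan (2016), Kolokoltsov and Malafeyev (2017) and Cecchin et al. (2019). We are not aware of earlier sharp bounds in terms of $S$ and $A$.

For normal form games the question is classical. McKelvey and McLennan (1997) determine the maximal number of regular totally mixed equilibria. Keiding (1997) applies the upper bound theorem of McMullen (1970) to bimatrix games, and von Stengel (1999) gives lower bounds. See Ickstadt et al. (2026) for recent work. Our use of the upper bound theorem follows Keiding's idea, and our notion of regularity is analogous to that of Doraszelski and Escobar (2010).

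Some further ingredients come from elsewhere. The upper bound for strict equilibria is a direct application of Montúfar et al. (2022). Counting cells through their extreme points is the method of Seidel (1995). Our construction for affine games uses reward shaping (Ng et al., 1999). It also lets one discretization resolve the error of another, an idea suggested by the quadratic lower bounds for moving point sets of Agarwal et al. (2001).

### 1.2 Organization of the Paper

Section 2 defines the two classes and Section 3 states the results. Section 4 counts the optimality sets, and Section 5 counts the equilibria within one such set. Section 6 constructs the extremal games. The appendix treats the range $E>2\lfloor S/2\rfloor$.

## 2 The Model

Let $\mathcal S=\{1,\dots,S\}$ and $\mathcal A=\{1,\dots,A\}$ with $S,A\ge2$, and fix a discount factor $\beta\in(0,1)$. Let $m\in\mathcal P(\mathcal S)$ be the population distribution. A player who chooses action $a$ in state $i$ earns $r_{ia}(m)$ per unit of time and jumps to $j\ne i$ at rate $Q_{ija}(m)\ge0$. The diagonal entry is chosen so that the row vector $Q_{ia}(m)=(Q_{ija}(m))_{j\in\mathcal S}$ sums to zero.

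A stationary strategy $\pi\in\mathcal P(\mathcal A)^S$ induces the generator $Q^\pi(m)$ with rows $\sum_a\pi_{ia}Q_{ia}(m)$. **We assume throughout that all these generators are irreducible.**

A pair $(m,\pi)$ is a *stationary mean field equilibrium* if $m$ is stationary for $Q^\pi(m)$ and $\pi$ maximizes the discounted reward given $m$ from every initial state. For $V\in\mathbb R^S$ define the *slack*
$$u_{ia}(m,V)=\beta V_i-r_{ia}(m)-Q_{ia}(m)V .$$
By the optimality equation and Neumann (2020a, Theorem 3.2), the pair $(m,\pi)$ is an equilibrium if and only if there is a $V$ such that
$$u_{ia}(m,V)\ge0\ \text{ and }\ \pi_{ia}u_{ia}(m,V)=0\ \text{ for all } i,a,\qquad m^TQ^\pi(m)=0. \tag{1}$$
In this case $V$ is the value function $V^*(m)$, and all entries of $m$ are positive.

Let $O_i(m)=\{a:u_{ia}(m,V^*(m))=0\}$ be the set of optimal actions in state $i$. We call $(O_1(m),\dots,O_S(m))$ the *pattern* of $m$, and we also view it as a set of pairs $(i,a)$. An *optimality set* consists of all $m$ with a given pattern. An equilibrium is *strict* if every $O_i(m)$ is a singleton.

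**Definition 2.1.** A *consumer choice game* has rates that do not depend on $m$ and rewards $r_{ia}(m)=\ln m_i+c_{ia}$ with $c_{ia}\in\mathbb R$. It has *collinear actions* if, for each $i$, the vectors $Q_{i1},\dots,Q_{iA}$ lie on a line.

Collinearity means that the actions in a state are different intensities of one activity. It is automatic if $A=2$ or $S=2$. All stationary distributions of a given consumer choice game lie in a compact subset of the open simplex. The logarithm may therefore be modified near zero, as in Neumann (2020a, Section 6.1), without changing the equilibria.

**Definition 2.2.** An *affine game with at most $E$ interactions* has rewards that are affine in $m$ and rates
$$Q_{ija}(m)=q_{ija}+\sum_{k:(i,j,k)\in\mathcal E}q^k_{ija}m_k\qquad(i\ne j),$$
where $\mathcal E$ is a set of at most $E$ triples.

A triple $(i,j,k)$ records that players in state $k$ influence the transition from $i$ to $j$. The rates of the corruption model in Neumann (2020a, Section 6.2) have this form with $E=2$. Degenerate affine games can have a continuum of equilibria, so in this class we count regular ones.

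**Definition 2.3.** An equilibrium $(m,\pi)$ with pattern $B$ is *regular* if $\pi_{ia}>0$ for all $(i,a)\in B$ and the system
$$u_{ia}(m,V)=0\quad((i,a)\in B),\qquad (m^TQ^\pi(m))_j=0\quad(j<S) \tag{2}$$
has an invertible Jacobian at the equilibrium. The unknowns are $m$, $V$ and $(\pi_{ia})_{(i,a)\in B}$, subject to $\sum_im_i=1$ and $\sum_a\pi_{ia}=1$.

System (2) has $|B|+S-1$ equations and equally many free unknowns. By the implicit function theorem, a regular equilibrium persists with the same pattern under small changes of the coefficients.

## 3 The Number of Equilibria

Constants in $O(\cdot)$ may depend on $S$ and $E$, but not on $A$ or on the game. Both theorems hold for every $\beta\in(0,1)$.

**Theorem 3.1.** *In a consumer choice game, every optimality set contains at most one equilibrium distribution. Moreover:*

*(i) The maximal number of strict equilibria of a consumer choice game is $A^S-(A-1)^S$.*

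*(ii) The maximal number of equilibrium distributions of a consumer choice game with collinear actions is $(2A-1)^S-(2A-2)^S$.*

*(iii) The maximal number of equilibrium distributions of a consumer choice game is $S(2A)^{S-1}+O(A^{S-2})$.*

In particular, the maximum in (iii) is exactly $3^S-2^S$ for $A=2$ and exactly $4A-3$ for $S=2$.

**Theorem 3.2.** *Consider affine games with at most $E$ interactions, and put $\kappa=S-1+\lceil E/2\rceil$.*

*(i) Every such game has $O(A^\kappa)$ non-empty optimality sets and $O(A^\kappa)$ regular equilibria.*

*(ii) If $E\le2\lfloor S/2\rfloor$, then for every $A\ge2$ there is such a game with at least $18^{-E/2}A^\kappa$ regular equilibria, all in different optimality sets. For $E=1$ it can be chosen so that every deterministic stationary strategy belongs to a strict equilibrium.*

*(iii) If $E>2\lfloor S/2\rfloor$, then there is a $\delta=\delta(S,E)>0$ such that every such game has $O(A^{\kappa-\delta})$ regular equilibria.*

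## 4 The Individual Control Problem

We first bound the number of patterns. We use the following consequence of McMullen (1970): for fixed $d$, a polyhedron in $\mathbb R^d$ defined by $N$ inequalities has $O(N^{\lfloor d/2\rfloor})$ faces.

**Lemma 4.1.** *A consumer choice game has*

*(i) at most $A^S-(A-1)^S$ patterns consisting of singletons,*

*(ii) at most $(2A-1)^S-(2A-2)^S$ patterns if its actions are collinear,*

*(iii) at most $S(2A)^{S-1}+O(A^{S-2})$ patterns in general.*

*Proof.* Put $n=S-1$ and identify $\mathbb R^n$ with $\{h\in\mathbb R^S:h_S=0\}$. Let $\ell_{ia}(h)=c_{ia}+Q_{ia}h$. The term $\ln m_i$ is common to all actions, and the rows $Q_{ia}$ sum to zero. Hence $O_i(m)=\operatorname{argmax}_a\ell_{ia}(h)$ for $h=V^*(m)-V_S^*(m)\mathbf 1$. It therefore suffices to count the patterns $(\operatorname{argmax}_a\ell_{ia}(h))_i$ of points $h\in\mathbb R^n$.

(i) By Montúfar et al. (2022, Theorem 3.6), a map on $\mathbb R^n$ whose $S$ coordinates are maxima of $A$ affine functions has at most $\sum_{j=0}^n\binom Sj(A-1)^j$ linear regions. For $n=S-1$ this equals $A^S-(A-1)^S$. Different singleton patterns belong to different linear regions.

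(ii) Write $Q_{ia}=Q_{i1}+\mu_{ia}R_i$. The optimal actions in state $i$ depend only on $t_i=R_ih$. They are constant on each of at most $2A-1$ points and open intervals that partition the $t_i$-axis.

The $S$ linear forms $t_i$ on $\mathbb R^{S-1}$ satisfy a non-trivial relation $\sum_i\gamma_it_i=0$. Changing the signs of some $R_i$, we may assume $\gamma\ge0$. Number the pieces of each axis in increasing order. Then each $h$ determines a point of the grid $\{1,\dots,2A-1\}^S$, and this point determines the pattern.

No two of these grid points differ by a positive multiple of $\mathbf 1$, since the relation prevents all $t_i$ from increasing strictly. Every line in direction $\mathbf 1$ that meets the grid contains exactly one grid point with largest coordinate $2A-1$. So there are $(2A-1)^S-(2A-2)^S$ such lines.

(iii) The patterns are the cells of the regular mixed subdivision of the configurations $(Q_{ia})_{a}$ induced by the heights $c_{ia}$. A sufficiently small perturbation of the heights refines this subdivision (De Loera et al., 2010, Sections 2.3 and 9.2), so it does not decrease the number of cells.

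We may thus take the $c_{ia}$ generic. Then the ties at any point are linearly independent conditions, because a dependence would impose a linear equation on the $c_{ia}$. In particular, every pattern $B$ satisfies $\sum_i(|B_i|-1)\le n$.

Fix a generic point $g\in\mathbb R^n$. For a pattern $B$, let $C_B$ be the polyhedron of points whose pattern contains $B$, and let $v(B)$ be the point of $C_B$ nearest to $g$. Let $J$ be the set of states that have a tie at $v=v(B)$.

*Case $|J|=n$.* Each $i\in J$ has exactly two optimal actions $a_i,a_i'$ at $v$. The functions $z_i=\ell_{ia_i}-\ell_{ia_i'}$ are affine coordinates centred at $v$. Write
$$\langle v-g,h-v\rangle=\sum_{i\in J}\gamma_iz_i(h).$$
Since $g$ is generic, all $\gamma_i$ are non-zero. We name the actions so that they are positive.

Near $v$, each polyhedron $C_{B'}$ containing $v$ is given by one of the conditions $z_i\ge0$, $z_i=0$, $z_i\le0$ for each $i\in J$. Its nearest point is $v$ if and only if the third condition never occurs. So $v$ accounts for $2^n$ patterns.

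For the same reason, $v$ is the point nearest to $g$ in the polyhedron on which $a_i$ is optimal for all $i\in J$. Hence $v$ is determined by $J$ and $(a_i)_{i\in J}$. This case contributes at most $SA^n2^n$ patterns.

*Case $|J|\le n-1$.* Near $v$, the affine space defined by the ties at $v$ lies in $C_B$. So $v$ is the orthogonal projection of $g$ onto this space. The ties are determined by a face of
$$\{(h,y)\in\mathbb R^n\times\mathbb R^J: y_i\ge\ell_{ia}(h)\text{ for all }i\in J,\ a\in\mathcal A\}.$$
This polyhedron has dimension at most $2n-1$, so there are $O(A^{n-1})$ such points $v$. Each accounts for at most $2^{2S-1}$ patterns, since its own pattern has at most $2S-1$ elements. ∎

**Lemma 4.2.** *An affine game with at most $E$ interactions has $O(A^\kappa)$ patterns.*

*Proof.* For $(i,j,k)\in\mathcal E$, replace the product $m_k(V_j-V_i)$ by a new variable $w_{ijk}$. Add dummy variables if $|\mathcal E|<E$. Each slack becomes an affine function of $(m,V,w)$ on a space of dimension $d=2S-1+E$.

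Every pattern is the set of tight inequalities at some point of the polyhedron
$$P=\{(m,V,w):u_{ia}\ge0\text{ for all }i,a\}. \tag{3}$$
Different patterns thus give different faces of $P$. The claim follows because $\lfloor d/2\rfloor=\kappa$. ∎

## 5 The Fixed Point Problem

Next we count the equilibria with a given pattern. For consumer choice games we use the variational inequality for relative entropy, in the form of Jensen's inequality.

**Lemma 5.1.** *If two equilibria $(m,\pi)$ and $(m',\pi')$ of a consumer choice game have the same pattern, then $m=m'$.*

*Proof.* Let $V,V'$ be the value functions. Put $y_i=\ln(m_i/m_i')$ and $w=\beta(V-V')$. For every $(i,a)$ in the common pattern, (1) gives
$$\beta(V_i-V_i')-Q_{ia}(V-V')=y_i.$$
Averaging with $\pi$ and with $\pi'$ yields $w=Ry=R'y$, where
$$R=\beta(\beta I-Q^\pi)^{-1},\qquad R'=\beta(\beta I-Q^{\pi'})^{-1}.$$
Since $R=\int_0^\infty\beta e^{-\beta t}e^{tQ^\pi}dt$, it is a stochastic matrix with positive entries and $m^TR=m^T$. The same holds for $R'$ and $m'$. Two applications of Jensen's inequality now give
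$$0=\sum_im_i(w_i-y_i)\le\ln\sum_im_ie^{w_i-y_i}=\ln\sum_im_i'e^{(R'y)_i}\le\ln\sum_{i,j}m_i'R'_{ij}e^{y_j}=\ln\sum_jm_j=0 .$$
So the second inequality is an equality. As $R'$ has positive entries, $y$ is constant. Since $m$ and $m'$ are probability vectors, $m=m'$. ∎

Lemmas 4.1 and 5.1 prove the first assertion and all upper bounds of Theorem 3.1.

**Lemma 5.2.** *In an affine game, the pattern of a regular equilibrium has at most $2S-1$ elements. At most $3^{3S-2}$ regular equilibria share a pattern.*

*Proof.* The $|B|-S$ free coordinates of $\pi$ occur in only $S-1$ equations of (2). Invertibility of the Jacobian therefore forces $|B|\le2S-1$. Hence (2) consists of at most $3S-2$ polynomial equations of degree at most three, and Bézout's theorem bounds the number of its non-singular solutions. ∎

Lemmas 4.2 and 5.2 prove Theorem 3.2(i).

## 6 Examples

### 6.1 A Consumer Choice Model on a Ring

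We arrange $S$ providers in a cycle and read the states modulo $S$. A customer chooses among $A$ speeds for moving to the next provider.

Put $L=\ln(2S)$ and $\tau_a=e^{aL}$. Let $G:\mathbb R\to\mathbb R$ be the convex piecewise affine function with slopes $\tau_1<\dots<\tau_A$, kinks at $2L,3L,\dots,AL$, and
$$G(AL)=-\frac{L\tau_A}{2S}.$$
Define $c_1,\dots,c_A$ by $G(t)=\max_a\tau_a(t+c_a)$. For $\eta>0$ set
$$Q_{i,i+1,a}=\frac{\beta}{\eta\tau_a},\qquad r_{ia}(m)=\ln m_i+c_a,$$
and let all other jump rates be zero. This is a consumer choice game with collinear actions. For $S=A=2$ it is, up to a common additive constant in the rewards, a symmetric instance of the model in Neumann (2020a, Section 6.1).

Call $(B_1,\dots,B_S)$ *admissible* if each $B_i$ has the form $\{a_i\}$ or $\{a_i,a_i+1\}$, and at least one $B_i$ equals $\{A\}$.

**Lemma 6.1.** *For all sufficiently small $\eta>0$, every admissible $B$ is the pattern of an equilibrium.*

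*Proof.* Fix an admissible $B$. Consider the following square linear system in $(\lambda,t,h)\in\mathbb R\times\mathbb R^S\times\mathbb R^S$:
$$h_1=0,\qquad h_i-h_{i+1}=\tau_{a_i}(t_i+c_{a_i}),\qquad t_i=\begin{cases}a_iL+\lambda-\eta h_i&\text{if }|B_i|=1,\\(a_i+1)L&\text{if }|B_i|=2.\end{cases} \tag{4}$$

First let $\eta=0$. Then $t$ is a function of $\lambda$. The equations for $h$ have a solution, necessarily unique, if and only if the affine function
$$\Gamma(\lambda)=\sum_i\tau_{a_i}(t_i+c_{a_i})$$
vanishes. For $\lambda\in[0,L]$ we have $\Gamma(\lambda)=\sum_iG(t_i)$.

At $\lambda=0$ all $t_i$ are at most $AL$, so $\Gamma(0)<0$. At $\lambda=L$, a state with $B_i=\{A\}$ contributes $G(AL)+L\tau_A$. Every other state contributes at least
$$G(L)=G(AL)-L\sum_{a<A}\tau_a>G(AL)-\frac{L\tau_A}{2S-1}.$$
Therefore
$$\Gamma(L)>L\tau_A\Big(1-\frac12-\frac{S-1}{2S-1}\Big)>0 .$$
So for $\eta=0$ the system (4) has a unique solution, and it satisfies $\lambda\in(0,L)$.

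By continuity, for small $\eta>0$ there is a solution with $\lambda_i:=\lambda-\eta h_i\in(0,L)$ for all $i$. For this solution $h_i-h_{i+1}=G(t_i)$, and the maximum defining $G(t_i)$ is attained exactly on $B_i$.

Put $\theta_i=e^{t_i-\lambda_i}$. Then $\theta_i=\tau_{a_i}$ if $|B_i|=1$, and $\tau_{a_i}<\theta_i<\tau_{a_i+1}$ if $|B_i|=2$. Hence there is a strategy $\pi$ with support $B$ and $\sum_a\pi_{ia}/\tau_a=1/\theta_i$. With $Z=\sum_i\theta_i$ define
$$m_i=\frac{\theta_i}{Z},\qquad V_i=-\frac{\lambda_i+\ln Z}{\beta}.$$

The flow from $i$ to $i+1$ equals $\beta/(\eta Z)$ for every $i$, so $m$ is stationary. Moreover, $\beta V_i-\ln m_i=-t_i$ and $Q_{ia}V=(h_{i+1}-h_i)/\tau_a$. Thus
$$u_{ia}(m,V)=\frac{G(t_i)-\tau_a(t_i+c_a)}{\tau_a}\ge0,$$
with equality exactly for $a\in B_i$. This verifies (1). There are finitely many $B$, so one $\eta$ serves for all of them. ∎

*Proof of Theorem 3.1.* There are $(2A-1)^S-(2A-2)^S=S(2A)^{S-1}+O(A^{S-2})$ admissible patterns, and $A^S-(A-1)^S$ of them consist of singletons. Equilibria with different patterns have different distributions. So Lemma 6.1 matches the three upper bounds from Sections 4 and 5. ∎

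### 6.2 An Affine Model

We proceed in three steps. We first show that the solutions of a simpler system can be realized as equilibria. We then build such a system with many solutions, using quadratic rewards. Finally we use the interactions to remove the quadratic terms.

**A reduced system.** Choose a set $T\subseteq\{1,\dots,S-1\}$ of states, called *senders*. The other states are *receivers*. Choose also vectors $p_{ia}\in\mathbb R^{S-1}$ and polynomials $\rho_{ia}$ on $\mathbb R^{S-1}$. For $x\in\mathbb R^{S-1}$ and $v\in\mathbb R^S$ put
$$\bar u_{ia}(x,v)=\begin{cases}v_i-\rho_{ia}(x)&\text{if }i\in T,\\ v_i-\rho_{ia}(x)-\sum_{j\in T}p_{iaj}v_j&\text{if }i\notin T.\end{cases}$$
The *reduced system* asks for $x$, $v$ and a strategy $\pi$ such that
$$\bar u_{ia}(x,v)\ge0\ \text{ and }\ \pi_{ia}\bar u_{ia}(x,v)=0\ \text{ for all }i,a,\qquad x=\sum_{i,a}\pi_{ia}p_{ia}. \tag{5}$$
Thus receivers react to the values of the senders as well as to $x$. Patterns and regular solutions of (5) are defined as in Section 2.

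Extend each $p_{ia}$ to a vector in $\mathbb R^S$ with sum zero. Let $K_{ia}(m)$ be either zero or a row vector $m_k(e_j-e_i)^T$ with $j\ne i$. For $\varepsilon>0$ write $x_j=(Sm_j-1)/\varepsilon$ for $j<S$, and define a game by
$$Q_{ia}(m)=\tfrac1S\mathbf 1^T-e_i^T+\varepsilon p_{ia}^T+\varepsilon^2K_{ia}(m),\qquad r_{ia}(m)=\begin{cases}(1+\beta)\rho_{ia}(x)&\text{if }i\in T,\\ \varepsilon\rho_{ia}(x)&\text{if }i\notin T.\end{cases} \tag{6}$$
For small $\varepsilon$ all jump rates are positive.

**Lemma 6.2.** *Every regular solution of (5) yields a regular equilibrium of (6) with the same pattern, for all sufficiently small $\varepsilon>0$.*

*Proof.* Put $s_i=v_i$ for $i\in T$ and $s_i=\varepsilon v_i/(1+\beta)$ for $i\notin T$, and let
$$V=s+\frac1{\beta S}\Big(\sum_js_j\Big)\mathbf 1 .$$
For $\varepsilon>0$ the map $(x,v)\mapsto(m,V)$ is an invertible affine change of coordinates. Substitution gives
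$$u_{ia}(m,V)=(1+\beta)s_i-r_{ia}(m)-\varepsilon p_{ia}^Ts-\varepsilon^2K_{ia}(m)s .$$
Divide this by $1+\beta$ if $i\in T$ and by $\varepsilon$ otherwise. The result is a polynomial in $(x,v,\varepsilon)$ that equals $\bar u_{ia}(x,v)$ at $\varepsilon=0$. Similarly, for $j<S$,
$$\frac S\varepsilon\,(m^TQ^\pi(m))_j=-x_j+\sum_{i,a}Sm_i\pi_{ia}\big(p_{iaj}+\varepsilon K_{ia}(m)_j\big).$$
This is a polynomial in $(x,\pi,\varepsilon)$ that equals $-x_j+\sum_{i,a}\pi_{ia}p_{iaj}$ at $\varepsilon=0$.

The implicit function theorem continues the given solution to small $\varepsilon>0$. Positive slacks, positive probabilities and invertibility of the Jacobian are preserved. Also $m$ is close to the uniform distribution, so it lies in $\mathcal P(\mathcal S)$. ∎

**Three blocks.** We partition the states into blocks. The data of a block involve only the coordinates belonging to that block. Hence (5) splits into independent systems, and the numbers of regular solutions multiply. Put $t_b=b/(3A)$ for $b\in\mathcal A$.

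*Block I consists of one receiver $j<S$.* Set
$$\rho_{jb}(x)=bx_j-b^2/2,\qquad p_{jb}=be_j .$$
At $x_j=b$ the action $b$ is uniquely optimal, and playing it yields $x_j=b$. The equations determine first $x_j$ and then $v_j$, so the Jacobian is invertible. We obtain $A$ regular solutions.

*Block II consists of one sender $i$ and the receiver $S$.* Set
$$\rho_{ia}(x)=-(x_i-a)^2,\quad p_{ia}=ae_i,\qquad\quad \rho_{Sb}=-t_b^3/3,\quad p_{Sb}=-t_be_i .$$
Playing $(a,b)$ gives $x_i=a-t_b$. Since $0<t_b\le1/3$, the action $a$ is uniquely optimal for the sender, and $v_i=-t_b^2$. The receiver maximizes $t_{b'}t_b^2-t_{b'}^3/3$ over $b'$, and the unique maximizer is $b'=b$. The equations determine $x_i$, $v_i$ and $v_S$ in turn. So all $A^2$ pairs $(a,b)$ give regular solutions.

*Block III consists of one sender $i$ and one receiver $j<S$.* Put $n=\lfloor A/2\rfloor$. The sender has actions $a^+$ and $a^-$ for $a=1,\dots,n$, with
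$$\rho_{ia^+}(x)=-(x_i-a)^2,\quad p_{ia^+}=Ae_i,\qquad\quad\rho_{ia^-}(x)=-(x_j-a)^2,\quad p_{ia^-}=-Ae_i .$$
If $A$ is odd, the remaining action has $\rho=-1$ and $p=0$. The receiver has
$$\rho_{jb}=-t_b^3/3,\qquad p_{jb}=-t_be_i+(-1)^bAe_j .$$

Choose $a,c\in\{1,\dots,n\}$ and $b\in\{1,\dots,A-1\}$. Put
$$y=\frac{t_b^2+t_bt_{b+1}+t_{b+1}^2}{3},\qquad x_i=a+\sqrt y,\qquad x_j=c+\sqrt y .$$
Since $0<\sqrt y<1/3$, the optimal actions of the sender are exactly $a^+$ and $c^-$, and $v_i=-y$. The receiver maximizes $ty-t^3/3$ over $t\in\{t_1,\dots,t_A\}$. This function is strictly concave for $t\ge0$ and takes equal values at $t_b$ and $t_{b+1}$. So exactly $b$ and $b+1$ are optimal.

The remaining equations of (5) are
$$x_j=(-1)^bA(\pi_{jb}-\pi_{j,b+1}),\qquad x_i+\pi_{jb}t_b+\pi_{j,b+1}t_{b+1}=A(\pi_{ia^+}-\pi_{ic^-}).$$
Both left-hand sides lie in $(0,n+2/3)\subseteq(-A,A)$. So there is a solution in which all four probabilities are positive.

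The Jacobian is block triangular. The two slack equations of the receiver determine $(v_i,v_j)$, because $t_b\ne t_{b+1}$. The two slack equations of the sender then determine $x_i$ and $x_j$, each with derivative $2\sqrt y\ne0$. The last two equations determine the probabilities. We obtain $n^2(A-1)\ge A^3/18$ regular solutions with different patterns.

*Proof of Theorem 3.2(ii).* If $S$ is even, then $E=S$ and $E=S-1$ give the same $\kappa$. So we may assume $E\le S-1$.

Take $\lfloor E/2\rfloor$ copies of Block III and $S-1-E$ copies of Block I. If $E$ is odd, add one copy of Block II. If $E$ is even, let state $S$ be a receiver with all $p_{Sa}=0$, with $\rho_{S1}=0$, and with $\rho_{Sa}=-1$ for $a>1$. Every state is used exactly once. Multiplying the counts gives at least $18^{-E/2}A^\kappa$ regular solutions with different patterns.

The only non-affine $\rho$ are those of the form $-(x_k-a)^2$ in a sender $i$. Here $k$ is either $i$ or the receiver $j$ in the same copy of Block III. For such an action we choose the row $K$ in (6) as
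$$K(m)=m_i(e_S-e_i)^T\ \text{ if }k=i,\qquad K(m)=m_j(e_j-e_i)^T\ \text{ if }k=j .$$
For all other actions we choose $K=0$. Block II uses the interaction $(i,S,i)$, and Block III uses $(i,S,i)$ and $(i,j,j)$. So there are $E$ interactions in total. Fix an $\varepsilon$ for which Lemma 6.2 applies to all our solutions.

It remains to make the rewards affine. Put $\Lambda=(1+\beta)S^2\varepsilon^{-4}$ and define a linear map $\Phi$ as follows:

- $\Phi_i(m)=\Lambda m_i$ for each sender $i$;
- $\Phi_j(m)=\Lambda(m_i-m_j)$ for each copy $(i,j)$ of Block III;
- all other coordinates of $\Phi$ are zero.

Replace the rewards by
$$\hat r_{ia}(m)=r_{ia}(m)+\beta\Phi_i(m)-Q_{ia}(m)\Phi(m).$$
The new slacks satisfy $\hat u_{ia}(m,V+\Phi(m))=u_{ia}(m,V)$. Hence equilibria, patterns and regularity are unchanged.

For an action with $\rho=-(x_k-a)^2$ we have $K(m)\Phi(m)=-\Lambda m_k^2$. The quadratic part of its new reward is therefore
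$$-(1+\beta)S^2\varepsilon^{-2}m_k^2+\varepsilon^2\Lambda m_k^2=0 .$$
All other actions have constant rates and affine rewards, so their new rewards are affine too. We have obtained an affine game with $E$ interactions.

For $E=1$ only Blocks I and II occur. The resulting $A^{S-2}\cdot A^2$ equilibria are strict, and they use all deterministic stationary strategies. ∎

## A Appendix

We prove Theorem 3.2(iii). Put $\sigma=\lfloor S/2\rfloor$. The following lemma shows that no more than $S-1+\sigma$ large families of actions can be combined freely.

**Lemma A.1.** *There is an $r=r(S)$ for which no array of the following kind exists. The entries $u_{\nu a}$, for $\nu\le S+\sigma$ and $a\le r$, are functions that are separately affine in $m\in\mathbb R^{S-1}$ and $V\in\mathbb R^S$. For every choice of indices $(a_\nu)_\nu$ there is a point at which all entries are non-negative, all $u_{\nu a_\nu}$ vanish, and at most $2S-1$ entries vanish.*

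The proof uses two known results. Sequences of tuples in a real closed field are called *mutually indiscernible over a set $X$* if the truth of any first-order formula in their entries, with parameters from $X$, depends only on the order of the indices within each sequence.

(a) If $n+1$ infinite sequences are mutually indiscernible over $X$ and $z$ is a field element, then some $n$ of them are mutually indiscernible over $X\cup\{z\}$. This is Kaplan et al. (2013, Lemma 4.1). It applies because real closed fields are dp-minimal (Dolich et al., 2011).

(b) Let $F$ be the join of $\sigma+1$ three-point sets. Every continuous map from $F$ to $\mathbb R^{2\sigma}$ identifies points of two disjoint faces. This is the van Kampen–Flores theorem (Matoušek, 2003, Chapter 5).

*Proof of Lemma A.1.* Suppose that such arrays exist for all $r$. We identify each function with its coefficient vector. The required property is first-order and passes to subarrays. By Ramsey's theorem and compactness, some real closed field contains $S+\sigma$ mutually indiscernible sequences $(u_{\nu a})_{a\in\mathbb Z}$ all of whose finite subarrays have the property.

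After enlarging the field, compactness gives a point $(m,V)$ at which all entries are non-negative, all $u_{\nu0}$ vanish, and at most $2S-1$ entries vanish. Delete the finitely many vanishing entries with $a\ne0$ and renumber. Then $u_{\nu a}(m,V)>0$ for all $a\ne0$.

Apply (a) successively to the $S-1$ coordinates of $m$. Then $\sigma+1$ of the sequences, say the first ones, are mutually indiscernible over $m$. Consider the affine functions $f_{\nu a}=u_{\nu a}(m,\cdot)$ for $\nu\le\sigma+1$ and $a\in\{1,2,3\}$.

Let $\alpha\in\{1,2,3\}^{\sigma+1}$. Shifting the indices of the $\nu$-th sequence by $\alpha_\nu$ preserves their order. So indiscernibility yields a point $V^\alpha$ with
$$f_{\nu a}(V^\alpha)=0\ \text{ if }a=\alpha_\nu,\qquad f_{\nu a}(V^\alpha)>0\ \text{ otherwise}. \tag{7}$$
By Tarski's transfer principle, functions and points satisfying (7) for all $\alpha$ also exist over $\mathbb R$. Since $S\le2\sigma+1$, we may regard them as defined on $\mathbb R^{2\sigma+1}$.

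Let $\bar V$ be the average of the $V^\alpha$. All $f_{\nu a}(\bar V)$ are positive, and we rescale so that they equal one. The $f_{\nu a}$ are now points of the $(2\sigma+1)$-dimensional space of affine functions $f$ with $f(\bar V)=1$. In this space, the polyhedron
$$C=\{f:f(V^\alpha)\ge0\text{ for all }\alpha\}$$
contains the constant function $1$ in its interior.

Map the vertex $(\nu,a)$ of $F$ to $f_{\nu a}$ and extend linearly on each face. By (7), the image lies in the boundary of $C$. Two disjoint faces extend to disjoint facets $\alpha$ and $\alpha'$. Evaluation at $V^\alpha$ vanishes on the image of the first facet and is positive on the image of the second. So disjoint faces have disjoint images.

Radial projection from the constant function $1$ maps the boundary of $C$ injectively into a $2\sigma$-sphere. The image of $F$ is a finite union of spherical simplices of dimension at most $\sigma<2\sigma$, so it misses a point. Stereographic projection from this point gives a map that contradicts (b). ∎

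*Proof of Theorem 3.2(iii).* Regular equilibria keep their patterns under small perturbations, so we may take the constant terms of the rewards generic. Intersect the polyhedron (3) with a generic simplex that contains the points corresponding to the regular equilibria in its interior. The result is a simple polytope of dimension $d=2S-1+E$.

Let $\Delta$ be the boundary complex of its dual. The patterns of the regular equilibria are faces of $\Delta$. Let $\mathcal K$ be the subcomplex they generate. By Lemma 5.2 it suffices to bound the number of faces of $\mathcal K$.

We first reduce to faces with at most $\kappa=\lfloor d/2\rfloor$ elements, following an idea of Kalai (1991). By Stanley (1980), there are $d+1$ linear forms such that the quotient of the face ring $\mathbb R[\Delta]$ by these forms vanishes in all degrees above $\kappa$. The same then holds for $\mathbb R[\mathcal K]$, which is a quotient of $\mathbb R[\Delta]$.

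So $\mathbb R[\mathcal K]$ is spanned by products of monomials in these forms with monomials of degree at most $\kappa$. The faces of $\mathcal K$ give linearly independent monomials of degree at most $d$. Hence the number of faces of $\mathcal K$ is at most a constant, depending only on $d$, times the number of its faces with at most $\kappa$ elements.

There are $O(A^{\kappa-1})$ faces with fewer than $\kappa$ elements. Those with exactly $\kappa$ elements form a $\kappa$-uniform hypergraph on $SA$ vertices. Since $E>2\sigma$, we have $\kappa\ge S+\sigma$. If this hypergraph contained a complete $\kappa$-partite subhypergraph with parts of size $r$, then by Lemma 5.2 the slacks in $S+\sigma$ of the parts would form an array excluded by Lemma A.1.

By Erdős (1964), a $\kappa$-uniform hypergraph on $N$ vertices without such a subhypergraph has $O(N^{\kappa-\delta})$ edges, where $\delta=r^{1-\kappa}$. This proves the claim. ∎
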